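# Lower Bounds for Simultaneous Driver and Wire Sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the simultaneous driver and wire sizing (SDWS) problems of Cong and Koh can be solved on a tree with $n$ unit edges and $r$ wire widths. The widths and the technology parameters are part of the input. Assuming the Strong Exponential Time Hypothesis (SETH), we prove two lower bounds. (i) For every fixed $r\ge3$, exact power minimization under a delay bound needs time $n^{r-1-o(1)}$. (ii) Delay minimization to inverse-polynomial accuracy needs time $(nr)^{1-o(1)}$ when $r=n^\beta$, for any fixed $0<\beta\le1$. The second bound holds on a family of H-trees where each separate driver or wire sizing step takes near-linear time, and it is tight for that family. Without any hypothesis, we show that alternating the two steps can take $\Theta(nr)$ rounds when $6\le r\le n/6$. We also show that a search on the delay–power weight can miss the minimum-power solution.

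## 1 Introduction

The best driver for a net depends on the capacitance of its wires, and the best wire widths depend on the resistance of the driver. Building on the wiresizing work of Cong and Leung [8], Cong and Koh [6] optimized the two together. They proved that a stronger driver never calls for narrower wires, and used this to bracket the optimum by alternating driver sizing with wire sizing. Their worst-case running time is $O(n^r)$ per candidate driver size. In practice they observed three or four rounds of alternation and $O(nr)$ time. They also proposed to minimize power under a delay bound, a problem raised in [7], by binary search on the weight in their combined objective.

Later work gave efficient algorithms for continuous sizes [4, 5]. For discrete sizes, the dynamic program of Lillis, Cheng and Lin [11] computes the whole power–delay trade-off, and it is fast when the capacitance takes few distinct values. The closest negative results are the NP-completeness of timing-constrained layer assignment [9] and of discrete width and space allocation for parallel wires [12]. They do not say what exponent is needed for a fixed library size in the model of [6], and they do not concern unconstrained delay minimization. We know of no earlier superlinear lower bound for either question.

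In this paper, we prove the following.

- The alternation can take $\Theta(nr)$ rounds, for $6\le r\le n/6$ (Theorem 1).
- Under SETH, no algorithm for high-accuracy delay minimization beats $nr$ by a polynomial factor, for $r=n^\beta$ with $0<\beta\le1$ (Theorem 2).
- Under SETH, exact power minimization under a delay bound needs time $n^{r-1-o(1)}$ for each fixed $r\ge3$ (Theorem 3). Thus no correct algorithm saves more than a factor $n^{1+o(1)}$ over the $n^r$ that [6] charges to one step of its search.
- That search is not exact, and the true trade-off can have $\Omega((n/\log n)^{r-1})$ points (Theorem 4).

Our libraries depend on $n$. The results do not rule out fast algorithms for a fixed library such as $\{1,2,3,4\}$, or fast coarse approximations.

Three ideas come from elsewhere. Letting one translation select a pair of vectors is the approach of Bringmann et al. [3] to the Earth Mover's Distance. Our slow alternation is analogous to the quadratic example of Arthur and Vassilvitskii [2] for the iterative closest point method on a line. Splitting Subset Sum numbers into digits is familiar from integer programming [10]. The new work is in making an RC tree of unit edges, with one common library, carry out such computations.

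Section 2 states the problems. Section 3 treats delay minimization, and Section 4 treats delay together with power. Section 5 lists open questions. One technical proof is given in the Appendix.

## 2 Problem Formulation

### 2.1 Performance Optimization

We use the model of [6] with zero fringing and diffusion capacitance. A lower bound for this case applies to the general model.

A rooted routing tree has $n$ unit grid edges. An assignment $\mathcal W$ gives each edge $E$ a width $w_E\in\{W_1<\dots<W_r\}$. The edge then has resistance $r_0/w_E$ and capacitance $c_0w_E$. Each sink has a load and a nonnegative weight, and the weights sum to 1. Let $H(E)$ and $S(E)$ be the total weight and total load of the sinks below $E$. Let $Des(E)$ be the set of edges strictly below $E$, and let $C(\mathcal W)$ be the total wire and sink capacitance.

The tree is driven by a chain of $k$ drivers of real sizes $d_i\ge1$, with $d_1=1$. With $R_d=R_{min}/d_k$, the weighted Elmore delay is

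$$t=R_{min}C_g\sum_{i=1}^{k-1}\frac{d_{i+1}}{d_i}+R_d\,C(\mathcal W)+I(\mathcal W),\tag{1}$$

$$I(\mathcal W)=\sum_E\frac{r_0H(E)}{w_E}\Big(\frac{c_0w_E}{2}+c_0\sum_{E'\in Des(E)}w_{E'}+S(E)\Big).\tag{2}$$

**Formulation 1 (SDWS-D).** *Choose the driver chain and $\mathcal W$ to minimize $t$.*

For fixed $k$, a *round* chooses the best chain for the current $\mathcal W$, and then an optimal $\mathcal W$ for that chain. The lower-bound loop of the *LU-Bound algorithm* [6, Table 1] starts from minimum widths and repeats rounds while the assignment grows. It therefore makes at most $n(r-1)+1$ rounds.

### 2.2 Performance and Power Optimization

Up to a positive factor and an additive constant, the power in [6, Eqn. (19)] is

$$P=C(\mathcal W)+\kappa\sum_{i=2}^kd_i,$$

where $\kappa>0$ depends on the technology. The combined objective of [6] is $\alpha P+\gamma t$, with $\alpha,\gamma\ge0$ not both zero. It contains SDWS-D as the case $\alpha=0$. The constrained problem of [6, Section 5.2] has the following decision form.

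**Formulation 2 (SDWS-B).** *Given $B$ and $P^*$, decide whether some solution has $t\le B$ and $P\le P^*$.*

### 2.3 Complexity Assumptions

We use a word RAM with rational inputs of $O(\log n)$ bits. SETH states that for every $\delta>0$ there is a clause width for which satisfiability on $m$ variables has no $O(2^{(1-\delta)m})$ algorithm. We use two published consequences.

**Fact A [13].** *Under SETH, for every $\delta>0$ there is a $c$ such that no $O(m^{2-\delta})$ algorithm decides whether two sets of $m$ vectors in $\{0,1\}^{c\log m}$ contain an orthogonal pair, one vector from each set.*

**Fact B [1].** *Under SETH, for no $\delta>0$ can Subset Sum with $m$ positive integers and target $\tau$ be solved in time $\tau^{1-\delta}m^{O(1)}$.*

## 3 Lower Bounds for Performance Optimization (SDWS-D Problem)

### 3.1 Properties of Optimal Solutions on H-Trees

On a suitable H-tree, changing the driver shifts the preferred widths of all leaf edges by the same amount. We first describe this behavior abstractly.

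A *rounding instance* has $N=2^\ell\ge4$ variables. Variable $x_i$ has a finite nonempty list $L_i$ of integers and a rational target $a_i$. There are also integers $X_0$ and $M\ge1000N^4$. Variables may share a list. Let $r$ be the total size of the lists, counting a shared list once. For $x\in\prod_iL_i$, put

$$y(x)=\frac{\sum_ix_i-X_0}{M},\qquad Q(x)=\sum_i(x_i-a_i)^2-M\,y(x)^2 .$$

Let the integer $U$ bound $M$, the absolute values of all the data, and a common denominator of the targets.

**Lemma 1.** *A rounding instance can be converted, in time $(N+r)\log^{O(1)}U$, to an SDWS-D instance on an H-tree with $N<n\le3N$ edges, $r$ widths in $[0.9,1.1]$, and numbers of $O(\log U)$ bits. There are assignments $\mathcal W(x)$, strictly increasing in $x$, whose nonleaf edges have width $W_r$. There is also an increasing affine function $y(\mathcal W)$ of $C(\mathcal W)$, with $y(\mathcal W(x))=y(x)$. They have these properties.*

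*(a) For every $\mathcal W$, the best chain has $k=2$.*

*(b) A round with $k=2$ takes any $\mathcal W$ to some $\mathcal W(x)$. Each $x_i$ is a point of $L_i$ nearest to some number within $1/10$ of $a_i+y(\mathcal W)$.*

*(c) With its best chain, $\mathcal W(x)$ has delay $t_0+t_1(Q(x)+e(x))$, where $|e(x)|\le1/10$. The numbers $t_0$ and $t_1\ge U^{-O(1)}$ are computed by the conversion.*

The proof is in the Appendix. A round never increases the delay, so some $\mathcal W(x)$ is optimal.

Next we build a two-digit counter. Let $q,m\ge2$ and $\Pi\ge m$ be integers. List the points

$$y_{uv}=u\Pi+v\qquad(0\le u<q,\ 0\le v<m)$$

in increasing order as $y_0,\dots,y_{qm-1}$. Given $\theta_1<\dots<\theta_m<\theta_1+\Pi$, define $qm-1$ *thresholds*

$$u\Pi+\theta_v\qquad\big(0\le u<q,\ 1\le v\le m,\ (u,v)\ne(q-1,m)\big).$$

**Lemma 2.** *There are $m+q-2$ variables, with lists of total size $q+3$, such that the following holds for every $y$ that is not a threshold. If exactly $\nu$ thresholds lie below $y$, then the list points nearest to the numbers $a_i+y$ form a vector $x^\nu$ that depends only on $\nu$, and $\sum_ix_i^\nu=\Pi y_\nu$.*

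**Proof:** For $1\le v<m$, take a variable with list $\{0,\Pi,\dots,q\Pi\}$ and target $\Pi/2-\theta_v$. Its nearest point rises by $\Pi$ at each threshold $u\Pi+\theta_v$.

Put $\Gamma=\Pi(\Pi-m+1)$. For $0\le u<q-1$, take a variable with list $\{0,\Gamma\}$ and target $\Gamma/2-u\Pi-\theta_m$. Its nearest point rises by $\Gamma$ at $u\Pi+\theta_m$.

The sum starts at $0$, and it rises by $\Pi(y_\nu-y_{\nu-1})$ at the $\nu$-th threshold. □

To reach a power of two, we add *padding* variables with list $\{0\}$ and target $0$.

### 3.2 Lower Bound for the LU-Bound Computation

**Theorem 1.** *Let $N$ be a power of two and let $6\le r\le N/2$. There is an H-tree instance with $N<n\le3N$ edges and $r$ widths on which the LU-Bound algorithm, run with the optimal stage number $k=2$, makes at least $n(r-4)/6$ rounds.*

**Proof:** Use Lemma 2 with $m=N/2$, $q=r-4$, $\Pi=1000N^4$ and $\theta_v=v-3/2$. Pad to $N$ variables, so that the lists have total size $r$. Apply Lemma 1 with $M=\Pi$ and $X_0=0$. Then $y(x^\nu)=y_\nu$.

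For $\nu<qm-1$, exactly $\nu+1$ thresholds lie below $y_\nu$, and every threshold is at distance at least $1/2$ from it. By Lemma 1(b), a round takes $\mathcal W(x^\nu)$ to the strictly larger assignment $\mathcal W(x^{\nu+1})$.

The minimum-width assignment has $y(\mathcal W)\le y(x^0)=0$. So the first round takes it to $\mathcal W(x^0)$ or $\mathcal W(x^1)$, both of which are strictly larger. Counting the final round, the loop makes at least $qm\ge n(r-4)/6$ rounds. □

### 3.3 Lower Bound for All SDWS-D Algorithms

**Theorem 2.** *There is an absolute constant $c$ with the following property. Fix $0<\beta\le1$ and $\delta>0$. Under SETH, no $O(n^{1+\beta-\delta})$ algorithm computes the optimal SDWS-D delay within a factor $1+n^{-c}$ on all instances with $r\le n^\beta$. This holds on H-trees with widths in $[0.9,1.1]$, whether $k$ is free or fixed at 2.*

**Proof:** Let $\xi_0,\dots,\xi_{q-1}$ and $\zeta_0,\dots,\zeta_{m-1}$ be vectors in $\{0,1\}^D$, with $2\le q\le m$. We compute $\mu=\min_{u,v}\langle\xi_u,\zeta_v\rangle$ from one SDWS-D instance. Let $N$ be the least power of two that is at least $mD+m+q$. Put $\Pi=1000N^4$ and $M=\Pi+mD$.

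*Test variables.* Let $K_0=\{u\Pi-1,\,u\Pi,\,u\Pi+1:0\le u<q\}$. For $1\le h\le D$, obtain $K_h$ from $K_0$ by deleting $u\Pi$ whenever $\xi_u[h]=1$. For each pair $(v,h)$, create a variable with target $-v$. Its list is $K_h$ if $\zeta_v[h]=1$, and $K_0$ otherwise. Let $X_0$ be the sum of these targets, and put

$$\psi(y)=\sum_{i\text{ test}}\operatorname{dist}(a_i+y,L_i)^2 .$$

At $y=y_{uv}$, a variable $(v',h)$ with $v'\ne v$ has distance $|v-v'|-1$. The variable $(v,h)$ has distance $\xi_u[h]\zeta_v[h]$. Hence

$$\psi(y_{uv})=b_v+\langle\xi_u,\zeta_v\rangle,\qquad b_v=D\sum_{v'\ne v}(|v-v'|-1)^2\le N^3 .\tag{3}$$

*Counter variables.* Consider the parabolas $\Pi(y-y_{uv})^2-b_v$. Two with consecutive centers cross within $N^3/(2\Pi)<1/2$ of the midpoint of their centers, and so strictly between the centers. The crossings therefore increase, and they are the breakpoints of the lower envelope

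$$V(y)=\min_{u,v}\big[\Pi(y-y_{uv})^2-b_v\big].$$

They repeat with period $\Pi$, so they can serve as the thresholds in Lemma 2. Add the variables of that lemma and pad to $N$. All targets have denominators dividing $2\Gamma$, and we may take $U=N^{O(1)}$.

*The minimum of $Q$.* Put

$$f_i(y)=\min_{x\in L_i}\big[(x-a_i)^2-2yx\big]=\operatorname{dist}(a_i+y,L_i)^2-y^2-2a_iy .$$

Since $-My(x)^2=\min_y[My^2-2My\,y(x)]$, we have $\min_xQ(x)=\min_yF(y)$, where

$$F(y)=My^2+2X_0y+\sum_if_i(y).$$

The first two terms and the test variables together give $\Pi y^2+\psi(y)$. By Lemma 2, the remaining $f_i$ sum to a continuous piecewise linear function with slope $-2\Pi y_\nu$ after the $\nu$-th threshold. The function $V(y)-\Pi y^2$ has the same slopes. Therefore

$$F(y)=F_0+V(y)+\psi(y).$$

Evaluating at $0$ gives $F_0=b_0+\sum_{i\text{ counter}}a_i^2$.

By (3), evaluating at the best $y_{uv}$ gives $\min F\le F_0+\mu$. For the other direction, each distance in $\psi$ is 1-Lipschitz and is at most $m$ at $y_{uv}$. Thus $\psi(y_{uv}+z)\ge\psi(y_{uv})-2N^2|z|$ for all real $z$. Also $\Pi z^2-2N^2|z|\ge-1/1000$. We conclude that

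$$F_0+\mu-\tfrac1{1000}\le\min_xQ(x)\le F_0+\mu .$$

Now apply Lemma 1. The optimal delay $t^*$ satisfies $|(t^*-t_0)/t_1-F_0-\mu|\le0.101$. Both $t^*$ and $1/t_1$ are $n^{O(1)}$, with absolute exponents. So a relative error of $n^{-c}$ still determines the integer $\mu$. The instance has $mD\le n=O(mD)$ and $r\le9qD$, and it is built in near-linear time.

Finally, take two sets of $m$ vectors with $D=O(\log m)$. Split the first into groups of $q=\lfloor m^\beta/(9D)\rfloor$ vectors, repeating vectors to fill the last group. Each group gives an instance with $r\le n^\beta$. The assumed algorithm would then detect an orthogonal pair in time $m^{2-\min(\delta,\beta)}\log^{O(1)}m$, contrary to Fact A. □

The bound also applies to finding an optimal assignment, since its delay can be evaluated to this accuracy in near-linear time.

On these instances the difficulty comes entirely from sizing the driver and the wires together. As the Appendix shows, the best driver for given wires has size $\sqrt{C(\mathcal W)}$. The best wires for such a driver are found by one binary search per leaf, in $O(n\log r)$ operations.

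The bound is tight for this family. Sort the $N(r-1)$ values of $R_d$ at which a leaf changes width, and sweep through them while maintaining $C$ and $I$. The least value of $6\sqrt C+I$ is the optimum. This takes $O(nr\log(nr))$ arithmetic operations and square roots.

## 4 Lower Bounds for Both Delay and Power Optimization (SDWS-B Problem)

### 4.1 Properties of Optimal Solutions on Combs

We construct a straight wire that has exactly two optimal sizings. The difference between their capacitances encodes a number with $r-1$ digits in base $\Lambda$, although the wire has only $O(\Lambda)$ edges. Throughout this section $r\ge3$ is fixed.

**Lemma 3.** *Let $\Lambda\ge16$ and $s_1,\dots,s_m\in[0,\Lambda^{r-1})$ be integers. There are an integer $A\ge\Lambda^{r-1}$ and an instance on a comb, with $n=\Theta(m\Lambda)$ and $W_j=\Lambda^{j-1}$, for which $\Phi=t+P/2$ has exactly $2^m$ minimizers. They have $k=1$, they are indexed by the sets $Y\subseteq\{1,\dots,m\}$, and their powers are*

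$$P_Y=P_\emptyset+(\Lambda-1)\sum_{a\in Y}(A+s_a).\tag{4}$$

*All numbers have $O(\log n)$ bits. The instance, $P_\emptyset$ and $\Phi^*=\min\Phi$ are computable in near-linear time.*

**Proof:** *The tree.* A trunk runs from the source $(0,0)$ to $(m,0)$. Arm $a$ runs vertically from $(a,0)$. Going away from the trunk, it consists of blocks of types $r-1,r-2,\dots,1$.

We describe one arm and suppress its index. Write its number as $s=\sum_{j=1}^{r-1}s^{(j)}\Lambda^{j-1}$ in base $\Lambda$. The block of type $j$ has $v_j$ edges, where

$$v_{r-1}=\Lambda+s^{(r-1)},\qquad v_j=5\Lambda+s^{(j)}\quad(j<r-1).$$

Then $\sum_jv_jW_j=A+s$, where $A\ge\Lambda^{r-1}$ is the same for all arms.

*Weights.* Put a sink of raw weight $W_j-W_{j-1}$ at the far end of block $j$, where $W_0=0$. Put one more sink, of raw weight $W_r$, at the end of the trunk. The actual weights are the raw weights divided by their sum $h_0$. Let $h_E=h_0H(E)$. Then $h_E=W_j$ on a block of type $j$, and $h_E\ge W_r$ on the trunk.

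*Loads.* For each arm, let $\rho=\sum h_E/W_r$, summed over the trunk edges above it. Set

$$g_j=\rho W_{j+1}+\frac{\Lambda+1}{2}\Big(W_j\sum_{i>j}v_i-\sum_{i<j}W_iv_i\Big).\tag{5}$$

Let $\eta>0$ be a small number, fixed below. Put $\sigma_j=W_{j+1}+\eta g_j$ for $j\ge1$, and $\sigma_0=0$. The sink ending block $j$ has load $(\sigma_j-\sigma_{j-1})/\eta$, and the trunk sink has load $W_r/\eta$.

For every edge we can now write $\eta S(E)=\bar\sigma_E+\eta g_E$, with $\bar\sigma_E$ and $g_E$ independent of $\eta$. On a block of type $j$ we have $\bar\sigma_E=W_{j+1}$ and $g_E=g_j$. On the trunk we have $\bar\sigma_E\ge W_r$.

*Technology.* Take $c_0=1$, $r_0=\eta h_0$ and $R_{min}=1/2$. Take $C_g$ larger than every $C(\mathcal W)$. By (1), a chain with $k\ge2$ is then worse than a single driver in both delay and power. So we may assume $k=1$, which gives $\Phi=C+I$. By (2),

$$\Phi=\text{const}+\Phi_0+\eta\Phi_1,$$

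$$\Phi_0=\sum_E\Big(w_E+\frac{h_E\bar\sigma_E}{w_E}\Big),\qquad \Phi_1=\sum_E\frac{h_E}{w_E}\Big(g_E+\sum_{E'\in Des(E)}w_{E'}\Big).$$

Let the integer $K=n^{O(1)}$ bound all $|g_E|$ and all values of $|\Phi_1|$. Set $\eta=1/(2K+1)$. Then all loads are positive, and any two values of $\eta\Phi_1$ differ by less than 1.

*Minimizing $\Phi_0$.* An edge of type $j$ and width $w$ contributes

$$w+\frac{W_jW_{j+1}}w=W_j+W_{j+1}+\frac{(w-W_j)(w-W_{j+1})}{w}.$$

The last term vanishes at $W_j$ and $W_{j+1}$, and it is at least 1 at every other library width. For a trunk edge, using $w<W_r$ in place of $W_r$ adds at least $(W_r-w)(W_r/w-1)\ge1$.

Call an assignment *admissible* if the trunk has width $W_r$ and each edge of type $j$ is either *narrow* ($W_j$) or *wide* ($W_{j+1}$). By the choice of $\eta$, the minimizers of $\Phi$ are exactly the minimizers of $\Phi_1$ among admissible assignments.

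*Minimizing $\Phi_1$.* On admissible assignments, $\Phi_1$ is a constant plus one term for each arm. Fix an arm, let $p_j$ be the number of wide edges in block $j$, and put $\omega=1-1/\Lambda$. Over block $j$,

$$\sum h_E/w_E=v_j-\omega p_j,\qquad\sum w_E=W_j\big(v_j+(\Lambda-1)p_j\big).$$

A pair of edges within block $j$ contributes $W_j$ if their widths agree, and at least $W_j/\Lambda$ otherwise. So, up to a constant, the term of the arm is at least

$$\Psi(p)=\sum_j\Big[\rho(\Lambda-1)W_jp_j-\omega g_jp_j-\omega W_jp_j(v_j-p_j)\Big]+\sum_{i<j}(v_j-\omega p_j)\,W_i\big(v_i+(\Lambda-1)p_i\big).$$

Equality holds when the whole arm is narrow ($p=0$) or wide ($p=v$).

Equation (5) says precisely that $\nabla\Psi(v/2)=0$. Put $z_j=2p_j/v_j-1\in[-1,1]$, and put $b_{ij}=b_{ji}=(\Lambda-1)W_iv_iv_j$ for $i<j$. Then

$$\Psi(p)=\Psi(v/2)+\frac\omega4\Big[\sum_jW_jv_j^2z_j^2-\sum_{i<j}b_{ij}z_iz_j\Big].$$

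With $e_j=\frac12\sum_{i\ne j}b_{ij}-W_jv_j^2$, this becomes

$$\Psi(p)-\Psi(0)=\frac\omega4\Big[\frac12\sum_{i<j}b_{ij}(z_i-z_j)^2+\sum_je_j(1-z_j^2)\Big].\tag{6}$$

Every $e_j$ is positive. For $j<r-1$, keeping only $b_{j,r-1}$ gives

$$e_j\ge W_jv_j\big(\tfrac12(\Lambda-1)\Lambda-6\Lambda\big)>0 .$$

For $j=r-1$, keeping only $b_{r-2,r-1}$ gives

$$e_{r-1}\ge W_{r-2}v_{r-1}\big(\tfrac52(\Lambda-1)\Lambda-2\Lambda^2\big)>0 .$$

Hence (6) is nonnegative, and it vanishes exactly when all $z_j=-1$ or all $z_j=1$. Each arm thus has exactly two optimal states, all narrow and all wide. Their capacitances differ by $(\Lambda-1)\sum_jv_jW_j=(\Lambda-1)(A+s)$, which proves (4).

Since $\Lambda\le n$ and $r$ is fixed, all numerators and denominators above are $n^{O(1)}$. One pass over the tree with all arms narrow gives $P_\emptyset$ and $\Phi^*$. □

### 4.2 Lower Bound for All SDWS-B Algorithms

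**Theorem 3.** *Fix $r\ge3$ and $\delta>0$. Under SETH, SDWS-B with $r$ widths cannot be decided in time $O(n^{r-1-\delta})$. This holds on combs with library $\{1,\Lambda,\dots,\Lambda^{r-1}\}$, where $\Lambda\le n$ is part of the input, whether $k$ is free or fixed at 1.*

**Proof:** We may assume $\delta\le1/2$. Take a Subset Sum instance with items $s_1,\dots,s_m\le\tau$, and append $m$ zeros. Let $\Lambda\ge16$ be the least power of two with $\Lambda^{r-1}>m\tau$. Apply Lemma 3 to the $2m$ numbers, and set

$$P^*=P_\emptyset+(\Lambda-1)(mA+\tau),\qquad B=\Phi^*-P^*/2 .$$

Every solution has $t+P/2\ge\Phi^*=B+P^*/2$. So a solution meets both bounds exactly when it minimizes $\Phi$ and has $P=P^*$. By (4), such a solution exists exactly when some $Y$ satisfies

$$|Y|A+\sum_{a\in Y}s_a=mA+\tau .$$

Both the sum and $\tau$ lie in $[0,A)$. The equation therefore says that $|Y|=m$ and $\sum_{a\in Y}s_a=\tau$. Any subset of the original items can be padded with zeros to size $m$, so the two instances are equivalent.

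We have $n=O(m(m\tau)^{1/(r-1)})$. The assumed algorithm would solve Subset Sum in time $\tau^{1-\delta/(r-1)}m^{O(1)}$, contrary to Fact B. □

For a fixed driver chain, this determines the best exponent within a factor of two. Use the usual bottom-up dynamic program, in the style of [11]. For each subtree and each vector counting its edges of each width, store the least contribution of its edges to (2). Adding an edge costs $O(n^{r-1})$ operations. Merging subtrees with $n_1$ and $n_2$ edges costs $O((n_1n_2)^{r-1})$, and $\sum n_1n_2\le n^2$ over all merges. The total is $O(n^{2r-2})$ arithmetic operations.

### 4.3 Trade-Off Between Performance and Power

Lemma 3 also has two consequences that need no hypothesis.

**Theorem 4.** *Fix $r\ge3$.*

*(i) For some instance and some feasible delay bound $B$, no minimum-power solution with $t\le B$ minimizes any combined objective $\alpha P+\gamma t$.*

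*(ii) For infinitely many $n$, some instance has $\Omega((n/\log n)^{r-1})$ Pareto-optimal pairs $(P,t)$.*

**Proof:** (i) Use Lemma 3 with one arm. Start from the narrow state and widen only the first edge of the arm. The assignment stays admissible, so $\Phi$ rises by less than 1, while $P$ rises by at least 15. Hence the delay falls. Let $B$ be the new delay.

Since $\Phi\ge\Phi^*$, every solution with $t\le B$ has $P>P_\emptyset$. The minimum power therefore lies strictly between $P_\emptyset$ and $P_{\{1\}}$.

Now write $\alpha P+\gamma t=\gamma\Phi+(\alpha-\gamma/2)P$. If $\alpha>\gamma/2$, comparison with the narrow state shows that every minimizer has $P\le P_\emptyset$. If $\alpha<\gamma/2$, comparison with the wide state gives $P\ge P_{\{1\}}$. If $\alpha=\gamma/2$, these two states are the only minimizers.

(ii) Take $\Lambda=2^\ell$, $m=(r-1)\ell$ and $s_a=2^{a-1}$. The subset sums are distinct and smaller than $A$, so the $\Lambda^{r-1}$ powers in (4) are distinct. Each belongs to a minimizer of $t+P/2$, which is Pareto-optimal. Here $n=\Theta(\Lambda\log\Lambda)$. □

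By (i), the binary search proposed in [6] is not exact under any tie-breaking rule. By (ii), any method that lists the whole trade-off needs time $n^{r-1-o(1)}$.

## 5 Conclusion and Future Work

The running times $nr$ and $n^r$ in [6] both come close to real barriers when the library is arbitrary. Under SETH, the first is needed for high-accuracy delay minimization with $r=n^\beta$, $0<\beta\le1$, up to subpolynomial factors. The second is needed for exact power minimization under a delay bound with fixed $r\ge3$, up to a factor $n^{1+o(1)}$.

Two questions remain. For a fixed driver chain, where between $r-1$ and $2r-2$ does the exponent of SDWS-B lie? And what is the best dependence on the accuracy when only an approximate SDWS-D solution is required?

## Appendix: Proof of Lemma 1

Let $\varepsilon=U^{-c'}$, where $c'$ is a large absolute integer. We write $O^*(\varepsilon^j)$ for a quantity bounded by $\varepsilon^jU^{O(1)}$, with an exponent independent of $c'$. Since $U\ge1000$, increasing $c'$ makes each $O^*(\varepsilon)$ below as small as we need.

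*The tree.* Take the standard grid H-tree with $N$ leaves and the source at its center. At level $i$ above the leaves, for $0\le i<\ell$, it has $N/2^i$ branches of length $2^{\lfloor i/2\rfloor}$. Thus $N<n\le3N$. Give each leaf weight $1/N$. Let $\rho$ be the sum of $H(E)$ over the edges strictly above a leaf edge. By symmetry $\rho$ is the same for all leaves, and $1+\rho\le N$.

*The library.* Number the lists from 0, and let $j(i)$ be the number of $L_i$. Put

$$\Delta=10U,\qquad L=\bigcup_i\big(j(i)\Delta+L_i\big),\qquad\hat a_i=j(i)\Delta+a_i .$$

The set $L$ has $r$ points and diameter at most $N\Delta$. The widths are $1+\varepsilon z$ for $z\in L$. These widths, and the numbers $1+2\varepsilon\hat a_i$, lie in $[0.9,1.1]$. In $\mathcal W(x)$, leaf edge $i$ has width $w_i=1+\varepsilon(j(i)\Delta+x_i)$, and all other edges have width $W_r$.

*Technology and loads.* Set

$$R_{min}=3,\quad C_g=1,\quad r_0=W_r,\quad c_0=\frac{36(1+\rho)}M,\quad G_i=(1+\rho)c_0(1+2\varepsilon\hat a_i).$$

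Leaf $i$ has load $NG_i/r_0$. Since $M\ge1000N^4$, the leaf loads total less than $0.1$, and so does the wire capacitance of any assignment. Add a sink of weight zero at the source, with its positive load chosen so that

$$C(\mathcal W(x))=9+c_0\varepsilon M\,y(x).$$

For any $\mathcal W$, define $y(\mathcal W)$ by $C(\mathcal W)=9+c_0\varepsilon M\,y(\mathcal W)$. Then $8\le C(\mathcal W)\le10$, and

$$|y(\mathcal W)|\le\frac{(N+1)U+3N^2\Delta}{M}\le U .$$

**(a)** By (1) and the AM–GM inequality, the best $k$-stage chain gives delay $3kC^{1/k}+I$. For $8\le C\le10$ we have $2C^{1/2}<\min(C,3C^{1/3})$, and $kC^{1/k}$ increases for $k\ge3$. So the best chain has $k=2$ and $d_2=\sqrt C$, and the delay is $6\sqrt C+I$.

**(b)** Write $y=y(\mathcal W)$. The driver chosen in the round has $R_d=3/\sqrt{C(\mathcal W)}\le1.1$, and

$$R_d+\rho=(1+\rho)\big(1-2\varepsilon y+O^*(\varepsilon^2)\big).\tag{7}$$

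Consider a nonleaf edge $E$, with all other widths fixed. The delay depends on $w_E$ through $\lambda w_E+\lambda'/w_E$, where

$$\lambda\le c_0(R_d+\rho W_r/W_1)\le1.23(1+\rho)c_0 .$$

At least two leaves lie below $E$, so

$$\lambda'\ge r_0H(E)S(E)\ge4\min_iG_i\ge3.6(1+\rho)c_0 .$$

Thus $\lambda W_r^2<\lambda'$, and the delay strictly decreases in $w_E$ over the library. Every optimal assignment therefore gives all nonleaf edges width $W_r$.

The leaves are then independent, and leaf $i$ minimizes $(R_d+\rho)c_0w+G_i/w$. Take two widths $w=1+\varepsilon z<w'=1+\varepsilon z'$. By (7), the cost of $w'$ minus the cost of $w$ has the sign of

$$ww'-\frac{G_i}{(R_d+\rho)c_0}=\varepsilon\big(z+z'-2(\hat a_i+y)\big)+O^*(\varepsilon^2).$$

Compare an optimal $z$ with its neighbors in $L$. It follows that $z$ is a point of $L$ nearest to some number within $O^*(\varepsilon)\le1/10$ of $\hat a_i+y$. That number is within $3U+1$ of the points of $j(i)\Delta+L_i$, and at least $7U-1$ from all other points of $L$. Hence $z\in j(i)\Delta+L_i$, which proves (b).

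**(c)** Up to a constant, the delay of $\mathcal W(x)$ with its best chain is $6\sqrt C+\sum_i(\rho c_0w_i+G_i/w_i)$. Using $c_0M=36(1+\rho)$, we get

$$6\sqrt C=18+c_0\varepsilon My(x)-(1+\rho)c_0\varepsilon^2My(x)^2+O^*(\varepsilon^3).$$

The linear term is $c_0\sum_iw_i$ plus a constant. After it is combined with the leaf terms, leaf $i$ contributes

$$(1+\rho)c_0\Big(w_i+\frac{1+2\varepsilon\hat a_i}{w_i}\Big)=\text{const}+(1+\rho)c_0\varepsilon^2(x_i-a_i)^2+O^*(\varepsilon^3).$$

The delay is therefore $t_0+t_1Q(x)+O^*(\varepsilon^3)$, where $t_1=(1+\rho)c_0\varepsilon^2\ge\varepsilon^2/U$. The error divided by $t_1$ is $O^*(\varepsilon)\le1/10$.

All parameters, and all the constants collected in $t_0$, are explicit rationals with a common denominator $U^{O(1)}$. This gives the stated bounds on size and time. □
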